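# Optimal Model-Agnostic Watermarking at Maximal Speculative Sampling Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Watermarking and speculative sampling compete for the randomness of a language model. He et al. (2026) gave an unbiased scheme with maximal acceptance rate and maximal watermark strength, but their strength measures what a detector can achieve when it knows the model. We keep these three properties and add an optimal guarantee for detectors that do not know it.

Suppose no token has probability above $1-\Delta$. We show that the worst-case evidence per verified token is zero for the scheme of He et al. For large vocabularies, it is $O(\Delta^2)$ for every maximal-acceptance scheme that drafts by Gumbel-max, including the recent TextSeal2. Our scheme attains $\Theta(\Delta)$, the best order possible even without speculation. When no token has probability above $1/k$, we determine the whole trade-off curve between acceptance and evidence in the large-vocabulary limit, over all keys, one-step samplers and detection scores.

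## 1 Introduction

A watermark establishes the origin of generated text by making each token depend on a secret key (Aaronson, 2023; Kirchenbauer et al., 2023). The party that checks the text usually lacks the prompt, and hence the next-token distributions. A useful watermark must be detectable from the tokens and the key alone.

Speculative sampling restricts how tokens can depend on the key. A small model proposes tokens, and the target model keeps as many as its distribution allows (Chen et al., 2023; Leviathan et al., 2023). Hu and Huang (2024) proved that maximal acceptance is incompatible with reproducing a prescribed watermarked distribution. He et al. (2026, Theorem 4.1) showed that it is compatible with maximal mutual information between token and key, and noted that this does not guarantee optimal detection. TextSeal2 (Sander et al., 2026) improved detection empirically at unchanged acceptance. Gao et al. (2026, Appendix G.1) ask whether maximal acceptance is possible with no loss of evidence for a prompt-free detector.

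We determine how much of that evidence can be kept.

**Contributions.**

- **Quantifying model-agnostic strength.** We measure a scheme by its worst-case evidence over a class of models. Existing maximal-acceptance schemes fall short of the optimum by an unbounded factor (Theorem 3.1).
- **Characterizing the trade-off.** For targets with largest probability at most $1/k$, we find the exact curve. Some loss is unavoidable precisely when the required acceptance exceeds $(1-\delta)/(1+\delta)$, where $\delta$ bounds the distance between the models (Theorem 3.2).
- **Improving the trade-off.** We retain all three conclusions of He et al. and attain the optimal order $\Delta$ against every draft model. Detection then needs $\Theta(1/\Delta)$ tokens, whereas Gumbel-max drafts need $\Omega(1/\Delta^2)$ verified tokens for large vocabularies (Theorem 4.1).

**Paper organization.** Section 2 fixes the setting. Section 3 gives the limits and the curve, Section 4 gives the scheme, and Section 5 evaluates two examples. Appendix A discusses related work, and Appendices B and C contain the proofs.

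## 2 Preliminaries

Let $P$ and $Q$ be the target and draft distributions on $\mathcal W=\{1,\dots,N\}$. Logarithms are natural, and $\mathrm{Exp}(x)$ has rate $x$.

**Schemes.** A one-step scheme consists of:

- a random key $\zeta$, whose law does not depend on the models;
- a draft $X=X(Q,\zeta)$ with law $Q$;
- an output $W=W(P,Q,\zeta)$ with law $P$, which is the requirement of unbiasedness.

Private randomness is allowed. In upper bounds we include it in the key, which can only help the detector. The sampling efficiency and watermark strength satisfy
$$\mathsf{SE}=\mathbb P(W=X)\le 1-\mathrm{TV}(P,Q),\qquad \mathsf{WS}=I(W;\zeta)\le \mathrm{Ent}(P).$$
The second bound is attained exactly when the key determines $W$.

**Gumbel-max watermark.** Take independent $\mathrm{Exp}(1)$ clocks $E_w$. Put $X=\arg\min_w E_w/Q_w$ and $T=E_X/Q_X$. Then $X\sim Q$. We will use memorylessness in the following form:
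$$\text{given }X,\ \text{the variables }T\text{ and }(E_w-Q_wT)_{w\ne X}\text{ are independent }\mathrm{Exp}(1).\tag{1}$$

**Pseudorandom acceptance.** Speculative sampling accepts $X$ with probability $\min\{1,P_X/Q_X\}$. Otherwise it samples from the residual $R=(P-Q)_+/\mathrm{TV}(P,Q)$. He et al. use three independent keys, for the draft, the acceptance coin and the residual. For a degenerate unbiased decoder, their Theorem 4.1 states that this is unbiased and attains both bounds above.

## 3 Completing the Model-Agnostic Trade-off Curve

### 3.1 Quantification of Model-Agnostic Strength

A *score* is a function $S(w,\zeta)\ge0$ with $\mathbb E S(w,\zeta)\le1$ for every $w$. It is thus an e-value for any text that is independent of the key.

**Definition 3.1.** The model-agnostic strength of a scheme on a class $\mathcal C$ of pairs $(P,Q)$ is
$$\mathsf{AS}(\mathcal C)=\sup_S\ \inf_{(P,Q)\in\mathcal C}\ \mathbb E\log S(W,\zeta).$$

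For a single pair, $\mathsf{AS}=\mathsf{WS}$. For a larger class, one score must serve every pair. Following Li et al. (2024), we first consider
$$\mathcal C_\Delta=\{(P,Q):\ \max_wP_w\le1-\Delta\},\qquad 0<\Delta\le\tfrac12 .$$

**Theorem 3.1 (Limits on detection).** Let $N\ge3$.

1. Every scheme has $\mathsf{AS}(\mathcal C_\Delta)\le2\Delta$.
2. Every scheme with a Gumbel-max draft and maximal efficiency has $\mathsf{AS}(\mathcal C_\Delta)\le2\Delta^2+6\Delta/(N-1)$.
3. The scheme of He et al. has $\mathsf{AS}(\mathcal C_\Delta)=0$, whichever unbiased decoder it uses.

If $B$ is the applicable bound, every model-agnostic test needs at least $(\log3)/(2B)$ tokens in the worst case to make both error probabilities at most $1/4$.

**Remark 3.1.** Like the theorem of He et al., these statements concern verified positions. They do not cover the bonus token, of which each round emits at most one. On the pairs used for part 2, $P_X/Q_X\in\{0,1\}$, so block verification and token verification make the same decisions. Part 2 therefore covers the verified tokens of TextSeal2.

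### 3.2 The Trade-off Curve

Fix integers $1\le m<k$, put $\delta=m/k$, and let
$$\mathcal F=\{(P,Q):\ \max_wP_w\le1/k,\ \mathrm{TV}(P,Q)\le\delta\}.$$

**Definition 3.2.** For $0\le r\le1-\delta$, let $L_N(r)$ be the supremum of $\mathsf{AS}(\mathcal F)$ over schemes with $\mathsf{SE}\ge r$ throughout $\mathcal F$.

The answer involves only three independent clocks,
$$T_A\sim\mathrm{Exp}(m),\qquad T_B\sim\mathrm{Exp}(m),\qquad T_C\sim\mathrm{Exp}(k-m).$$
They represent mass belonging to the target only, to the draft only, and to both. Let $\mathcal H$ consist of the nonincreasing $h:[0,\infty)\to\mathbb R$ with $|h(t)|=O(1+t)$ and $\int_0^\infty e^{h(t)-t}dt\le1$. Define
$$\Psi(\lambda,\mu)=\sup_{h\in\mathcal H}\mathbb E\max\{h(T_C)+\lambda\mathbf 1_{T_C<T_B},\ h(T_A)+\mu\},$$
$$L(r)=\inf_{\lambda\ge0,\ \mu\in\mathbb R}\{\Psi(\lambda,\mu)-\lambda r-\mu\delta\}.$$

**Theorem 3.2 (Exact curve).** We have $L_N(r)\ge L(r)$ for $N\ge k+m$, and $L_N(r)\to L(r)$ as $N\to\infty$. The lower bound is approached by schemes with $\mathsf{WS}=\mathrm{Ent}(P)$. Moreover:

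1. Put $r_0=\frac{1-\delta}{1+\delta}$ and $D_0=\log k-1+\frac1k$. Then $L(r)=D_0$ for $r\le r_0$, and $L(r)<D_0$ for $r>r_0$.
2. With $\ell(t)=(1-\delta)k\,e^{-(k-1)t}+\delta m\,e^{-(m-1)t}$,
$$L(1-\delta)=D:=\int_0^\infty \ell(t)\log\ell(t)\,e^{-t}dt .$$

Gumbel-max without speculation guarantees $D_0$. Thus, for one-step schemes and evidence measured by $\mathsf{AS}$, the question of Gao et al. has a negative answer. The unavoidable loss is exactly $D_0-D$.

## 4 Improving the Trade-off

### 4.1 Using Both Tails of the Key

**Motivation.** Suppose both models give mass $1-\Delta$ to a token $c$, but give the remaining mass to different rare tokens. A Gumbel-max draft leaves $c$ mainly when its own rare token has a very small clock. The verifier then replaces that token, and the evidence disappears with it.

We can instead leave $c$ when the clock of $c$ is very large. The evidence is now a shortage of large clocks in the output, and it survives the replacement. Other pairs still need evidence from small clocks, so we mix the two mechanisms.

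**Algorithm 1 (one position).** The key consists of independent $\mathrm{Exp}(1)$ clocks $E_w$, a mode bit, and auxiliary uniforms, all mutually independent. Write $U_w=1-e^{-E_w}$. The bit selects threshold mode with probability $\pi$, and race mode otherwise.

*Race mode.*

1. Draft $X=\arg\min_wE_w/Q_w$. Put $T=E_X/Q_X$ and $\rho=\min\{1,P_X/Q_X\}$.
2. If $\rho=1$, output $X$. Otherwise give $X$ the time $T/\rho$, and give each $w\ne X$ the time $(E_w-Q_wT)/((1-\rho)R_w)$. Output the token with the smallest time, reading division by zero as $\infty$.

*Threshold mode.* Let $c$ be the first most likely token under $Q$. All random draws below use the auxiliary uniforms.

1. Draft $X=c$ if $U_c\le Q_c$. Otherwise draw $X$ from $Q$ conditioned on avoiding $c$.
2. Accept the draft $c$ if and only if $U_c\le P_c$. Accept any other draft with probability $\min\{1,P_X/Q_X\}$.
3. After a rejection, output $c$ if $Q_c<U_c\le Q_c+(1-Q_c)R_c$. Otherwise draw from $R$ conditioned on avoiding $c$.

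Race mode is a token-level form of the residual race of Sander et al. (2026), and we claim no novelty for that sampler. Our additions are threshold mode and the guarantees below.

**Theorem 4.1 (Main theorem).** For every $\pi\in[0,1]$ and every pair $(P,Q)$, Algorithm 1 satisfies:

- **(a) Unbiasedness:** $W\sim P$.
- **(b) Maximum sampling efficiency:** $\mathsf{SE}=1-\mathrm{TV}(P,Q)$.
- **(c) Maximum watermark strength:** $\mathsf{WS}=\mathrm{Ent}(P)$.

It also has the following model-agnostic guarantees.

- **(d) Optimal order.** If $\pi=1/2$, then $\mathsf{AS}(\mathcal C_\Delta)\ge c_0\Delta$ for every $\Delta\in(0,1/2]$, where $c_0=1/30000$. No scheme exceeds $2\Delta$, whatever its efficiency.
- **(e) Exact optimality.** If $\pi=0$, then $\mathsf{AS}\ge D$ on the pairs with $\max_wP_w\le1/k$ and $\mathrm{TV}(P,Q)=m/k$. As $N\to\infty$, no scheme with maximal efficiency does better on these pairs.

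Parts (a)–(c) are the conclusions of He et al., and parts (d) and (e) are the improvement. The generator does not need to know $\Delta$, $k$ or $m$. We have not optimized $c_0$.

### 4.2 Detection under Algorithm 1

The score for (e) is $\ell(E_w)$. For (d), put $t=\Delta/10$, $\varepsilon=1-e^{-t}$ and $\theta=1/55$, and use
$$S_\Delta(w,\zeta)=\begin{cases}1+\theta(\mathbf 1_{U_w\le\varepsilon}-\varepsilon)&\text{in race mode},\\ 1+\theta(\varepsilon-\mathbf 1_{U_w>1-\varepsilon})&\text{in threshold mode}.\end{cases}$$
We will prove the stronger bound
$$\mathbb E[1/S_\Delta(W,\zeta)]\le1-c_0\Delta\qquad\text{on }\mathcal C_\Delta.\tag{2}$$

To generate a text with any lookahead, give each position an independent key. Verify the drafts in order and stop at the first replacement. Generate a bonus token by Algorithm 1 with $Q=P$.

**Corollary 4.2.** Let $\pi=1/2$. Flag the text once $M_n=\prod_{j\le n}S_\Delta(W_j,\zeta_j)\ge1/\alpha$. The false-positive probability is at most $\alpha$. If every target distribution has largest probability at most $1-\Delta$, the probability of no flag after $n$ tokens is at most $e^{-c_0\Delta n}/\alpha$, for every draft model.

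## 5 Numerical Examples

These values come from closed forms. We report no language-model experiments.

**Low entropy.** Take the pairs described in Section 4.1, with unknown tokens, and let $N\to\infty$. By Appendix B.1, a Gumbel-max draft at maximal efficiency has $\mathsf{AS}\le\Delta^2(1-\Delta)/(1+\Delta)$.

In threshold mode, $U_W$ has density $1+\Delta$ on $[0,1-\Delta]$ and density $\Delta$ above. Scoring only this mode by that density, with $\pi=1/2$, gives $\frac12[(1-\Delta^2)\log(1+\Delta)+\Delta^2\log\Delta]$.

| $\Delta$ | Gumbel-max draft, at most | Algorithm 1, at least |
|---|---|---|
| 0.05 | 0.0023 | 0.0205 |
| 0.01 | 0.0001 | 0.0047 |

**The price of acceptance.** For $k=2$ and $m=1$, we have $D_0\approx0.193$ and $D=\frac98\log\frac32+\frac18\log2-\frac12\approx0.043$. Raising the required acceptance from $1/3$ to $1/2$ divides the optimal evidence by about $4.5$.

## 6 Conclusion

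On $\mathcal C_\Delta$, maximal acceptance costs only a constant factor in model-agnostic evidence, but achieving this requires changing the draft rule. On $\mathcal F$, the cost of every acceptance level is given by three exponential clocks.

The sharp constant in Theorem 4.1(d) remains open. For intermediate acceptance levels, our verifier comes from an existence argument. Our results assume ideal independent keys, and the upper bounds do not cover general schemes that use several drafts or coordinate several positions.

## A Related Work

**Speculative sampling.** The value $(1-\delta)/(1+\delta)$ is the known worst-case optimum for coupling without communication (Bavarian et al., 2016; Daliri et al., 2024). The overlapping random supports in our upper bound follow that literature. Liu et al. (2026) preserve the watermark with a communication-free coupling and recover acceptance through several drafts.

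The closest scheme to ours is TextSeal2, which races the leftover clocks, following Gloaguen et al. (2026). Sander et al. prove unbiasedness and preservation of acceptance, derive the clock of the emitted token, and also describe a token-level variant. To our knowledge, neither the minimax optimality in (e) nor the suboptimality in Theorem 3.1 was known.

**Watermarking techniques.** Model-agnostic detection without speculation is studied by Huang et al. (2023), Li et al. (2024) and Lattimore (2026). Su et al. (2026) study e-values and their expected logarithm for watermark detection. Thresholding a keyed uniform for a binary choice appears in Christ et al. (2024), and counting favored and disfavored tokens goes back to Kirchenbauer et al. (2023).

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Suppose a random pair in $\mathcal C_\Delta$, independent of $\zeta$, makes $W$ uniform. Put $\phi_w=N\,\mathbb P(W=w\mid\zeta)$, which has mean one. Gibbs' inequality and $\log x\le x-1$ give
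$$\mathsf{AS}(\mathcal C_\Delta)\le I(W;\zeta)\le\frac1N\sum_w\mathrm{Var}\,\phi_w.\tag{3}$$
Choose distinct tokens $a,b,c$ uniformly at random. Let $P$ give mass $1-\Delta$ to $c$ and mass $\Delta$ to $a$. In each case below, $W$ is uniform by unbiasedness.

*Part 1.* Take $Q=P$. Then $\phi_w=1-f+g$, where
$$f=\mathbb P(W\ne c\mid c=w,\zeta),\qquad g=\mathbb P(W=a\mid a=w,\zeta).$$
Both lie in $[0,1]$ and have mean $\Delta$. Hence $\mathrm{Var}\,\phi_w\le\mathbb E(f^2+g^2)\le2\Delta$.

*Part 2.* Let $Q$ give mass $1-\Delta$ to $c$ and mass $\Delta$ to $b$. Maximal efficiency forces $W=c$ when $X=c$, and $W=a$ otherwise. Put $\beta=\Delta/(1-\Delta)$. Then $\phi_w=f+g$, where $f$ averages $\mathbf 1\{E_b>\beta E_w\}$ over $b\ne w$, and $g$ averages $\mathbf 1\{E_b<\beta E_c\}$ over distinct $b,c\ne w$.

Conditioning on $E_w$ gives
$$\mathrm{Var}f\le\mathrm{Var}(e^{-\beta E_w})+\frac{\Delta}{N-1}=\Delta^2\frac{1-\Delta}{1+\Delta}+\frac\Delta{N-1}.$$
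A U-statistic of order two on $n$ variables has variance at most $2/n$ times that of its symmetric kernel (Hoeffding, 1948). Thus $\mathrm{Var}\,g\le2\Delta/(N-1)$. Now use $\mathrm{Var}(f+g)\le2\,\mathrm{Var}f+2\,\mathrm{Var}\,g$.

*Part 3.* Let $Q$ be the point mass at $c$. The residual is the point mass at $a$, and an unbiased decoder leaves point masses unchanged. The output is therefore $c$ or $a$ according to an acceptance coin that does not depend on either token. Given the key, $W$ is uniform, so $I(W;\zeta)=0$.

*Testing.* Draw the pair independently at $n$ positions, and compare with uniform text independent of the keys. The KL divergence between the two laws is $nI(W;\zeta)\le nB$. By data processing, errors of at most $1/4$ require divergence at least $\frac12\log3$. ∎

### B.2 Proof of Theorem 3.2: The Upper Bound

Fix a scheme with efficiency at least $r$, a score $S$, and numbers $\lambda\ge0$ and $\mu$. Choose disjoint sets $A,B,C\subset\mathcal W$ of sizes $m,m,k-m$ uniformly at random. Let $P$ be uniform on $A\cup C$ and $Q$ uniform on $B\cup C$. These pairs have distance exactly $\delta$, and $\mathbb P(W\in A)=\delta$.

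*Normalization.* Put $\bar S=N^{-1}\sum_wS(w,\zeta)$. We may assume $\bar S>0$ almost surely, since otherwise the score has value $-\infty$. Define
$$s_w=\log\frac{S(w,\zeta)/\bar S+1/N}{1+1/N}.$$
Then $N^{-1}\sum_we^{s_w}=1$ and $|s_w|\le\log(N+1)$. Since $\mathbb E\log\bar S\le0$,
$$\inf_{\mathcal F}\mathbb E\log S\le\mathbb E\max_{w\in A\cup C}\{s_w+\lambda\mathbf 1_{w=X}+\mu\mathbf 1_{w\in A}\}-\lambda r-\mu\delta+\frac1N.\tag{4}$$

*The best draft.* Condition on $\zeta$ and relabel tokens so that $s_1\ge\dots\ge s_N$. Further condition on $A$ and $B\cup C$. This fixes $X$, while the split into $B$ and $C$ remains uniform. We claim that replacing $X$ by $i=\min(B\cup C)$ cannot decrease the expected maximum in (4).

Suppose $X\ne i$. The claim holds pointwise for splits that put both or neither of $i,X$ in $C$. Pair the other splits by exchanging $i$ and $X$, and let $M$ be the maximum over the remaining tokens. The required inequality is
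$$\max(s_i+\lambda,M)+\max(s_X,M)\ge\max(s_i,M)+\max(s_X+\lambda,M).$$
It holds because $s\mapsto\max(s+\lambda,M)-\max(s,M)$ is nondecreasing. Given $\zeta$, the expected maximum is consequently at most the mean of
$$Z=\max\{s_{\min C}+\lambda\mathbf 1_{\min C<\min B},\ s_{\min A}+\mu\}.$$

*Passing to clocks.* Put $j(t)=\lfloor N(1-e^{-t})\rfloor+1$ and $h(t)=s_{j(t)}$, so that $h\in\mathcal H$. Take $k+m$ independent $\mathrm{Exp}(1)$ variables in groups of sizes $m,m,k-m$. The group minima are $T_A,T_B,T_C$.

The images of these variables under $j$ are distinct with probability at least $1-2k^2/N$. Conditional on this event, they form uniform sets $A,B,C$, and $Z$ equals the maximum in the definition of $\Psi$. That maximum lies in an interval of length $2\log(N+1)+\lambda+|\mu|$. Therefore
$$L_N(r)\le\Psi(\lambda,\mu)-\lambda r-\mu\delta+\frac1N+\frac{2k^2}{N}\bigl(2\log(N+1)+\lambda+|\mu|\bigr).$$
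Let $N\to\infty$, then take the infimum over $\lambda,\mu$. ∎

### B.3 Proof of Theorem 3.2: The Values of $L$

A *rule* $I$ chooses $A$ or $C$ as a measurable function of the three clocks. Let $\mathcal K$ be the set of triples
$$(v,x,y)=\bigl(\mathbb Eh(T_I),\ \mathbb P(I=C,\ T_C<T_B),\ \mathbb P(I=A)\bigr),$$
as $I$ ranges over rules and $h$ over $\mathcal H$. Then $\Psi(\lambda,\mu)=\sup_{\mathcal K}(v+\lambda x+\mu y)$. In particular, $v\le L(r)$ whenever $x\ge r$ and $y=\delta$.

The law of $T_I$ has a density $\ell_I\le m+(k-m)=k$ with respect to $\mathrm{Exp}(1)$. By Gibbs' inequality,
$$v\le K(I):=\int_0^\infty\ell_I\log\ell_I\;e^{-t}dt\le\log k.$$

*Part 2.* Let $I_*$ choose $C$ exactly when $T_C<T_B$. It has $\ell_{I_*}=\ell$. With $h=\log\ell\in\mathcal H$, its triple is $(D,1-\delta,\delta)$. Hence $L(1-\delta)\ge D$.

For any rule, checking the events $T_C<T_B$ and $T_C>T_B$ separately gives
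$$2x+y=2(1-\delta)+\delta-\mathbb P(I\ne I_*).$$
Given $\eta>0$, uniform continuity supplies $\kappa>0$ such that $|u\log u-u'\log u'|\le\eta+\kappa|u-u'|$ on $[0,k]$. Thus $K(I)\le D+\eta+2\kappa\,\mathbb P(I\ne I_*)$. Taking $\mu=2\kappa$ and $\lambda=2\mu$ gives $L(1-\delta)\le D+\eta$.

*Part 1.* Let $I_0$ choose the smaller of $T_A,T_C$. Then $T_{I_0}\sim\mathrm{Exp}(k)$. With $h_0(t)=\log k-(k-1)t$, its triple is $(D_0,r_0,\delta)$. Monotonicity of $h$ also gives
$$\mathbb Eh(T_I)\le\mathbb Eh(T_{I_0})\le D_0.$$
So $L\le D_0$ everywhere, with equality for $r\le r_0$.

Suppose $L(r)=D_0$ for some $r>r_0$, and fix $r'\in(r_0,r)$. Since $\Psi(1/n,0)\ge D_0+r/n$, there are $h_n,I_n$ with $v_n+x_n/n\ge D_0+r'/n$. It follows that $x_n\ge r'$, and that both $\mathbb Eh_n(T_{I_n})$ and $\mathbb Eh_n(T_{I_0})$ tend to $D_0$.

The Hellinger lower bound on KL divergence, which also holds against subprobability densities, gives
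$$\int_0^\infty\bigl(e^{h_n/2}-e^{h_0/2}\bigr)^2e^{-t}dt\le D_0-\mathbb Eh_n(T_{I_0})\to0.$$
Along a subsequence, $h_n\to h_0$ almost everywhere. Hence $|h_n(T_A)-h_n(T_C)|$ has an almost surely positive limit. On the other hand,
$$\mathbb E\bigl[\mathbf 1_{I_n\ne I_0}\,|h_n(T_A)-h_n(T_C)|\bigr]=\mathbb Eh_n(T_{I_0})-\mathbb Eh_n(T_{I_n})\to0.$$
Thus $\mathbb P(I_n\ne I_0)\to0$ and $x_n\to r_0$, a contradiction. ∎

### B.4 Proof of Theorem 3.2: The Lower Bound

We use the following theorem of Dvoretzky, Wald and Wolfowitz (1951). On an atomless probability space, take finitely many integrable random vectors $u_w$. Then the set of means $\mathbb E[u_W]$, over all measurable selections $W$, is compact and convex.

**Lemma B.1 (Transfer).** If $(v,x,\delta)\in\operatorname{conv}\mathcal K$, there is a scheme with $\mathsf{AS}(\mathcal F)\ge v$, and with $\mathsf{SE}\ge x$ and $\mathsf{WS}=\mathrm{Ent}(P)$ on $\mathcal F$.

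*Proof.* Represent the triple by an independent, finitely valued label $J$ and pairs $(h_J,I_J)$. Use the key $(J,(E_w)_w)$, the Gumbel-max draft, and the score $e^{h_J(E_w)}$. Fix $(P,Q)\in\mathcal F$, and put
$$F_w=E_w/(kP_w)\ge E_w,\qquad G_w=E_w/(kQ_w).$$
It suffices to find a function $W$ of the key with law $P$, with $\mathbb P(W=X)\ge x$, and with $\mathbb Eh_J(F_W)\ge v$.

*An auxiliary model.* Choose $0\le\gamma_w\le\min(P_w,Q_w)$ with sum $1-\delta$. Take independent exponentials $\tau_w^A,\tau_w^B,\tau_w^C$ with respective rates $k(P_w-\gamma_w)$, $k(Q_w-\gamma_w)$ and $k\gamma_w$. Rate zero means the value $\infty$. Their minima over $w$ are the three clocks $T_A,T_B,T_C$.

Let $W'$ be the token attaining $T_{I_J}$. The minimizing indices are independent of the minima, and $\mathbb P(I_J=A)=\delta$. Hence $W'\sim P$. Put
$$F_w'=\min(\tau_w^C,\tau_w^A),\qquad G_w'=\min(\tau_w^C,\tau_w^B),\qquad X'=\arg\min_wG_w'.$$
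Then $F'_{W'}\le T_{I_J}$, and $W'=X'$ on $\{I_J=C,\ T_C<T_B\}$. So the auxiliary model meets all three requirements.

*Comparison.* For $\kappa,\lambda\ge0$ and real numbers $\nu_w$, define
$$\Phi(F,G)=\max_{w:\,P_w>0}\{\kappa h_J(F_w)+\lambda\mathbf 1_{w=\arg\min G}+\nu_w\}.$$
We claim that $\mathbb E\Phi(F,G)\ge\mathbb E\Phi(F',G')$. In both models the pairs are independent across tokens, with the same one-dimensional marginals. We replace them one token at a time. Only tokens with $P_wQ_w>0$ need attention.

Condition on $J$ and all other tokens. Let $G_*$ be their smallest $G$-value. Let $M$ be their maximum in $\Phi$ without the $\lambda$ term. Let $M'\ge M$ be that maximum when $\lambda$ is awarded to the token attaining $G_*$. With $z=\kappa h_J(F_w)+\nu_w$,
$$\Phi=\max(z,M')+\mathbf 1_{G_w<G_*}\bigl[\max(z+\lambda,M)-\max(z,M')\bigr].$$
The bracket is nondecreasing in $z$, because $z>M'$ implies $z+\lambda>M$. The last term is therefore a nonincreasing function of $G_w$ times a nonincreasing function of $F_w$. By the Hardy–Littlewood rearrangement inequality, its mean is largest under the comonotone coupling. The pair $(F_w,G_w)$ is comonotone, which proves the claim.

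*Separation.* Let $\mathcal Z$ be the set of vectors $(\mathbb Eh_J(F_W),\ \mathbb P(W=X),\ \mathrm{law}(W))$, where $W$ ranges over functions of the key taking values in the support of $P$. It is compact and convex by the cited theorem. Its support function in direction $(\kappa,\lambda,\nu)$ is
$$\mathbb E\Phi(F,G)\ge\mathbb E\Phi(F',G')\ge\kappa v+\lambda x+\nu\cdot P .$$
No hyperplane can therefore strictly separate $(v,x,P)$ from the closed convex set $\mathcal Z-(\mathbb R_+^2\times\{0\})$. So the point belongs to that set, and the required $W$ exists. It is determined by the key, so $\mathsf{WS}=\mathrm{Ent}(P)$. ∎

For $r=1-\delta$, apply the lemma to $(D,1-\delta,\delta)$. For $r<1-\delta$, consider the concave function
$$V(r,y)=\sup\{v:\ (v,x,y)\in\operatorname{conv}\mathcal K,\ x\ge r\}.$$
It is bounded above by $\log k$. It is finite near $(r,\delta)$, because the two constant rules and $I_*$ realize $(x,y)=(0,1)$, $(1-\delta,0)$ and $(1-\delta,\delta)$.

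Hence $V$ has a supergradient $(-\lambda,-\mu)$ at $(r,\delta)$, with $\lambda\ge0$ by monotonicity in $r$. This gives $\Psi(\lambda,\mu)\le V(r,\delta)+\lambda r+\mu\delta$, so $L(r)\le V(r,\delta)$. Lemma B.1 gives $V(r,\delta)\le L_N(r)$. ∎

## C Proof of Theorem 4.1

Throughout this appendix, $\delta=\mathrm{TV}(P,Q)$.

### C.1 Parts (a)–(c)

In race mode with $\rho<1$, we have $R_X=0$. By (1), the second race outputs $X$ with probability $\rho$ and $w\ne X$ with probability $(1-\rho)R_w$.

In threshold mode, $X\sim Q$, and the acceptance probability given $X$ is again $\min\{1,P_X/Q_X\}$. If $P_c\le Q_c$, then $R_c=0$ and step 3 samples from $R$. If $P_c>Q_c$, only drafts other than $c$ are rejected. Given such a draft and its rejection, $U_c$ is uniform on $(Q_c,1)$, so step 3 again samples from $R$.

Both modes thus realize the standard speculative kernel, which proves (a) and (b). The key determines $W$, which proves (c).

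### C.2 A Tail Bound for Race Mode, and Part (e)

**Lemma C.1.** In race mode, for $P_w>0$ and $t\ge0$,
$$\mathbb P(W=w,\ E_w>t)\le\min(P_w,Q_w)\,e^{-t/P_w}+(P_w-Q_w)_+\,e^{-\delta t/P_w}.\tag{5}$$
Also, $\mathbb P(W=w,\ E_w>t)\le P_we^{-t}$.

*Proof.* Condition on $X$ and $W=w$, and apply (1) to the second race. Its winning time $V$ is $\mathrm{Exp}(1)$; when $\rho=1$, set $V=T$. If $w=X$, then $E_w=Q_w\rho V=\min(P_w,Q_w)V$. This settles the case $P_w\le Q_w$.

If $w\ne X$, then $T=\rho V+T'$ with $T'\sim\mathrm{Exp}(1)$ independent of $V$. Consequently
$$E_w=Q_wT'+\bigl(\rho Q_w+(1-\rho)R_w\bigr)V.$$
Now let $q=Q_w/P_w<1$. Given $W=w$, the draft was accepted with probability $q$. So $E_w$ is stochastically at most
$$Q_wT'+\xi\max(Q_w,R_w)V,$$
where $\xi\sim\mathrm{Bernoulli}(1-q)$ is independent of $T',V$.

For $\sigma\ge1$, the variable $qT'+\xi\sigma V$ has Laplace transform
$$\frac{1+q\sigma u}{(1+qu)(1+\sigma u)}=\frac{\omega}{1+qu}+\frac{1-\omega}{1+\sigma u},\qquad\omega=\frac{q(\sigma-1)}{\sigma-q}\in[0,1].\tag{6}$$
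For $\sigma=1$ it is $\mathrm{Exp}(1)$, a classical identity (Gaver and Lewis, 1980). Apply this identity with $Q_w$ in place of $q$. Since $1-q\le1-Q_w$ and $\max(Q_w,R_w)\le1$, the second assertion follows.

For (5), note that $R_w/P_w=(1-q)/\delta$. Thus $E_w/P_w$ is stochastically at most $qT'+\xi\sigma V$ with $\sigma=\max\{1,(1-q)/\delta\}$. We must bound its tail at $u$ by $qe^{-u}+(1-q)e^{-\delta u}$. This is immediate if $\sigma=1$.

Otherwise, (6) bounds the tail by $\mathbb Ee^{-u\Lambda}$, where $\Lambda=1$ with probability $\omega$ and $\Lambda=1/\sigma$ otherwise. We have $\Lambda\in[\delta,1]$ and
$$\mathbb E\Lambda=q+\frac{(1-q)^2}{\sigma-q}\ge q+(1-q)\delta.$$
Bounding the convex decreasing function $x\mapsto e^{-ux}$ by its chord on $[\delta,1]$ finishes the proof. ∎

For the pairs in (e), summing (5) gives
$$\mathbb P(E_W>t)\le(1-\delta)e^{-kt}+\delta e^{-mt}.$$
The right side is the tail of the density $\ell(t)e^{-t}$. Since $\ell$ is nonincreasing, $\mathbb E\log\ell(E_W)\ge D$. The upper bound in Appendix B.2 uses only pairs at distance exactly $m/k$, so it proves the optimality claim.

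### C.3 Part (d)

Fix $(P,Q)\in\mathcal C_\Delta$, and recall that $\varepsilon\le t=\Delta/10\le1/20$. Define
$$g_1=\mathbb P(U_W\le\varepsilon\mid\text{race})-\varepsilon,\qquad g_2=\varepsilon-\mathbb P(U_W>1-\varepsilon\mid\text{threshold}).$$

**Race mode.** Use Lemma C.1 and the inequality $1-e^{-\delta x}\ge\delta(1-e^{-x})$. They show that $\mathbb P(W=w,\ U_w\le\varepsilon)$ is at least $P_w\varepsilon$, and also at least
$$\bigl[\min(P_w,Q_w)+\delta(P_w-Q_w)_+\bigr]\bigl(1-e^{-t/P_w}\bigr).\tag{7}$$
In particular, $g_1\ge0$.

**Threshold mode.** Put $d=\sum_{w\ne c}(P_w-Q_w)_+$. We claim that
$$g_2\ge\min\{\varepsilon P_c,\ (1-\varepsilon)d\}\ge0.\tag{8}$$
This mode never reads $U_w$ for $w\ne c$. Hence
$$g_2=\varepsilon P_c-\mathbb P(W=c,\ U_c>1-\varepsilon).$$
If $P_c\le Q_c$, the last probability is zero, since $W=c$ requires $U_c\le P_c\le1-\varepsilon$.

If $P_c>Q_c$, put $\eta=1-Q_c>\varepsilon$. Given any value $U_c>Q_c$, rejection has probability $\delta/\eta$. Since $\delta(1-R_c)=d$, the last probability equals
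$$\frac\delta\eta\bigl(\varepsilon-\eta(1-R_c)\bigr)_+=\Bigl(\frac{\varepsilon\delta}\eta-d\Bigr)_+.$$
Let $o=\sum_{w\ne c}\min(P_w,Q_w)=1-P_c-d$. Then $\delta=\eta-o$, so $\delta/\eta\le1-o=P_c+d$. Substituting proves (8).

**One of the modes has a large gain.** We show that $g:=g_1+g_2\ge t/13$. Let $z$ be a most likely token under $P$. We use $1-e^{-x}\ge x(1-x/2)$.

If $P_z\le2/3$, sum (7) and use $1-\delta+\delta^2\ge3/4$:
$$g_1\ge\tfrac34(1-e^{-3t/2})-t\ge\bigl(\tfrac98\cdot\tfrac{77}{80}-1\bigr)t>t/13.$$

Otherwise put $\Delta'=1-P_z\in[\Delta,1/3)$, and define $s\in[0,1]$ by $s\Delta'=\sum_{w\ne z}\min(P_w,Q_w)$. Apply the bound $P_z\varepsilon$ to $z$, and apply (7) to the other tokens. Each of them has $P_w\le\Delta'$, so
$$g_1\ge\Delta'\bigl(s+(1-s)\delta\bigr)(1-e^{-t/\Delta'})-\Delta'\varepsilon\ge t\Bigl[\tfrac{19}{20}\bigl(s+(1-s)\delta\bigr)-\tfrac13\Bigr].$$
This exceeds $t/13$ whenever $s+(1-s)\delta\ge1/2$. There are three cases.

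- If $s\ge1/2$, that condition holds.
- If $z\ne c$, then $Q_z\le1/2$, and so $\delta\ge1/2-s/3$. Hence $s+(1-s)\delta\ge1/2+s/6+s^2/3$, and the condition holds again.
- If $z=c$ and $s<1/2$, then $d=(1-s)\Delta'\ge5t$. Now (8) gives $g_2\ge\min\{2\varepsilon/3,\ 5(1-\varepsilon)t\}>t/13$.

**From gain to evidence.** Write $Y=S_\Delta(W,\zeta)-1$. Then $|Y|\le\theta$ and $\mathbb EY=\theta g/2$. The conditional second moment of $Y$ is at most $\theta^2(\varepsilon+g_1)$ in race mode and $\theta^2\varepsilon$ in threshold mode. Since $\varepsilon\le13g$, we get $\mathbb EY^2\le27\theta^2g/2$.

Use $(1+Y)^{-1}\le1-Y+Y^2/(1-\theta)$ with $\theta=1/55$:
$$\mathbb E[1/S_\Delta]\le1-\frac{\theta g}2\Bigl(1-\frac{27\theta}{1-\theta}\Bigr)=1-\frac g{220}\le1-\frac{\Delta}{28600}.$$
This proves (2). Jensen's inequality gives $\mathbb E\log S_\Delta\ge c_0\Delta$, and Theorem 3.1 supplies the upper bound $2\Delta$. ∎

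### C.4 Proof of Corollary 4.2

For text independent of the keys, $M_n$ is a nonnegative martingale with mean one. Ville's inequality bounds the false-positive probability by $\alpha$.

For generated text, discarded drafts do not affect any emitted token. The pair $(P_j,Q_j)$ used at position $j$, including whether it is a bonus position, is therefore determined by $\zeta_1,\dots,\zeta_{j-1}$. Applying (2) conditionally at each position gives $\mathbb E[1/M_n]\le e^{-c_0\Delta n}$. By Markov's inequality, $\mathbb P(M_n<1/\alpha)\le e^{-c_0\Delta n}/\alpha$. ∎
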